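# The Cost of Bandwidth Selection and the Influence of the Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth selection is studied without smoothness assumptions on the regression function, for kernel smoothers in cosine series form on an equidistant design, under mild regularity of the kernel. The regret of a selector is its expected excess of mean averaged squared error. It is governed by a deterministic quantity $I$, the sensitivity of the optimal bandwidth to an error in the variance. For kernels with a monotone transform, Rice's criterion has regret $O\{(1+I)/n\}$ if the variance is known or is estimated with mean squared error $O(1/n)$. If the errors are normal and $I$ is large, no selector achieves a smaller order throughout a small neighbourhood of the regression function.

For normal errors with known variance, this yields a necessary and sufficient condition on the kernel for regret $O(1/n)$ to be attainable uniformly over all regression functions. Every bounded kernel violates the condition and has worst-case regret at least of order $n^{-1/2}$. Kernels of any even order that satisfy it are obtained by averaging a normal-weight fit over smaller bandwidths. For these kernels, Rice's selector is asymptotically normal whenever the optimal bandwidth satisfies $h_0\to0$ and $nh_0\to\infty$. In that range it is also asymptotically minimax, including the constant.

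**Key Words:** Bandwidth selection, Unbiased risk estimation, Bootstrap, Oracle inequality, Minimax regret, Choice of kernel.

## 1 Introduction and motivation

A kernel or local polynomial smoother is useful only if its bandwidth can be chosen from the data at little cost. For smooth regression functions this cost is well understood. The first generation rules, such as the R criterion of Rice (1984), have relative error of order $n^{-1/10}$ and lose $O_p(1/n)$ in averaged squared error (Härdle et al. 1988). Second generation rules estimate the optimal bandwidth $h_0$ faster. Examples are double smoothing (Härdle et al. 1992) and the bootstrap selector of Heiler and Feng (1997). Lower bounds under smoothness assumptions were given by Hall and Marron (1991), Fan and Marron (1992) and Hall and Johnstone (1992). See Loader (1999) for a critical comparison of the two generations.

Less is known when the regression function is arbitrary. Li (1987) proved first order optimality of unbiased risk estimation. For ordered smoothers, Kneip (1994) bounded its excess risk by a multiple of $\sigma\{M(h_0)/n\}^{1/2}+\sigma^2/n$, where $M$ is the mean averaged squared error (MASE). Chernousova et al. (2013) reduced the remainder to a logarithmic multiple of $\sigma^2/n$, and Bellec and Yang (2020) to a constant multiple. Both results use data-dependent mixtures of smoothers and do not select a bandwidth. Two questions remain. Which feature of the regression function makes selection expensive? And can selection cost only $O(1/n)$ for all regression functions at once?

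The starting point here is a question raised by Heiler and Feng (1997), who asked how strongly the variance estimate influences a selected bandwidth. Their criterion is the sum of a bias estimate and a term proportional to the estimated variance. We measure the influence of the variance in the ideal case of a perfect bias estimate. This quantity turns out to control the difficulty of bandwidth selection *even when the variance is known*. It bounds the regret of the R criterion from above, and the local worst-case regret of every selector from below. The second question thereby becomes a deterministic problem about the kernel, which can be solved completely.

Some related ideas should be mentioned. Marron and Wand (1992) showed that exact risk curves can have several local minima, and Stephenson et al. (2021) studied unimodality of cross-validation in ridge regression. Lee et al. (1998) traced slow rates of learning to non-unique best approximations. Our proofs use chaining along an ordered family as in Kneip (1994), random-sign priors, and the van Trees inequality.

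The smoother is described in section 2, and the influence of the variance is defined in section 3. Section 4 gives the upper and lower bounds. Section 5 characterizes the kernels with uniformly bounded regret, and section 6 finds the exact minimax constant. Section 7 concludes. All proofs are in the appendix.

## 2 The smoother and its MASE

Let
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-0.5)/n,\quad i=1,\dots,n,$$
with i.i.d. errors of mean zero and variance $\sigma^2$. The values $m(x_i)$ are arbitrary. Write $\langle f,g\rangle=n^{-1}\sum f(x_i)g(x_i)$, with norm $\|\cdot\|$. The functions $\psi_0=1$ and $\psi_k(x)=\sqrt2\cos(\pi kx)$, $1\le k<n$, are orthonormal.

For a symmetric kernel $K$ put $\phi(t)=\int K(u)\cos(\pi tu)\,du$. As in Rice (1984), we use the series form of the smoother,
$$\hat m_h=\sum_{k=0}^{n-1}\phi(hk)\langle Y,\psi_k\rangle\psi_k .\tag{1}$$
This is the convolution of $K(\cdot/h)/h$ with the cosine interpolant of the data. If $K$ is the equivalent kernel of a local polynomial fit, (1) is the counterpart of that fit with reflection at the endpoints. The proofs apply to any orthonormal basis.

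Put $\theta_k=\sqrt n\langle m,\psi_k\rangle/\sigma$ and $q=(1-\phi)^2$. The averaged squared error $\mathrm{ASE}(h)=\|\hat m_h-m\|^2$ has mean $M=B+V$, where
$$B(h)=\frac{\sigma^2}n\sum_k\theta_k^2\,q(hk),\qquad V(h)=\frac{\sigma^2}n\sum_k\phi(hk)^2 .$$
Bandwidths range over $H_n=[1/(c_0n),\,c_0]$, where $c_0$ is a small constant depending only on the kernel and $n\ge c_0^{-2}$. Let $h_0$ minimize $M$ on $H_n$. The *regret* of a selector $\hat h$, in units of $\sigma^2/n$, is
$$\mathrm{Reg}(\hat h,m)=\frac n{\sigma^2}\,E\{M(\hat h)-M(h_0)\}.$$
Given a variance estimator $\hat\sigma^2$, let $\hat h_R$ minimize Rice's original criterion
$$\hat R(h)=\|Y-\hat m_h\|^2-\hat\sigma^2+\frac{2\hat\sigma^2}n\sum_k\phi(hk).$$

Write $Df(t)=tf'(t)$. The letters $c,C$ denote positive constants that do not depend on $n$, $\sigma$ or $m$. We use the following assumptions.

**A1.** $\phi$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $\phi(0)=1$, $\phi(\infty)=0$ and $\phi(t)<1$ for $t>0$. For some $r>0$ and $\beta\in(1/2,1)$,
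$$|D\phi(t)|+|D^2\phi(t)|\le C\min(t^r,t^{-\beta}),$$
and $-D\phi(t)\ge ct^r$ near zero.

**A2.** One of the following holds.

- (a) $\phi$ is nonincreasing.
- (b) $\phi(t)=O(t^{-2})$ and $\int_0^T\phi(2-\phi)>0$ for $0<T\le\infty$. In this case only functions $m$ with $M(h_0)\le A\sigma^2$ are considered, for a fixed $A$.

Here $r$ is the order of the kernel. With $R(K)=\int K^2=\int_0^\infty\phi^2$, the integral in (b) for $T=\infty$ equals $2K(0)-R(K)$.

In the examples $\phi$ is given up to a rescaling of its argument. For a fit of odd degree $p$ with normal weights, $-\phi'(t)\propto t^pe^{-t^2/2}$, so A1 and A2(a) hold with $r=p+1$. For a local linear fit with bisquare weights,
$$\phi(t)=15\{(3-t^2)\sin t-3t\cos t\}/t^5 .$$
This satisfies A1 and the kernel conditions in A2(b). Indeed, $\phi\ge1-t^2/14$ shows that the integrand in (b) is nonnegative on $[0,\sqrt{14}]$, with integral above $2.99$. Beyond that point $|\phi|\le17t^{-3}$, so the remaining contribution is at most $1.83$ in absolute value.

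## 3 The influence of the variance

Suppose that the bootstrap criterion is computed with the exact bias, but with $s\sigma^2$ in place of $\sigma^2$. The resulting bandwidth is a minimizer $h(s)$ of $B+sV$ on $H_n$. Let $h_-\le h_+$ be the numbers $h_0$ and $h(s)$ in increasing order. We define the *influence of the variance* by
$$I(m)=\sup\ \frac{1-h_-/h_+}{|s-1|+\sqrt{h_-}},\tag{2}$$
where the supremum is over $s\in[1/2,2]$ and over all choices of the two minimizers.

Thus $I$ is a relative change of the bandwidth divided by a relative change of the variance. The term $\sqrt{h_-}$ limits the resolution. A smoother uses about $1/h$ coefficients, and their mean square has relative fluctuations of order $\sqrt h$.

If $h(s)$ follows the usual asymptotic formula $h(s)=s^{1/(2p+3)}h_0$, then $I\le2/(2p+3)$. At the other extreme, the MASE may have two well separated global minima, and then $I$ is at least of order $h_-^{-1/2}$. Under A1 we have $V(h)\asymp\sigma^2/(nh)$ on $H_n$. Since $V\{h(s)\}\le4M(h_0)$, it is always true that
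$$I(m)\le C\{nM(h_0)/\sigma^2\}^{1/2}.\tag{3}$$

## 4 Upper and lower bounds for the regret

**Theorem 1:** *Assume A1, A2 and $E|\epsilon_1/\sigma|^{12}\le C$. Then for every $n$, every $m$ and every variance estimator $\hat\sigma^2$,*
$$\mathrm{Reg}(\hat h_R,m)+\frac n{\sigma^2}E\Big\{\mathrm{ASE}(\hat h_R)-\min_{h\in H_n}\mathrm{ASE}(h)\Big\}\le C\{1+I(m)\}\big\{1+nE(\hat\sigma^2/\sigma^2-1)^2\big\}.$$

For known variance this gives the oracle inequality
$$E\,\mathrm{ASE}(\hat h_R)\le M(h_0)+C\{1+I(m)\}\sigma^2/n .$$
By (3) its remainder is never of larger order than Kneip's. When $I$ is bounded, it has the order found by Härdle et al. (1988) for smooth functions.

The next result shows that a large influence is an obstacle for all selectors. For $0<d\le1$ let
$$U_d(m)=\{bm+w:\ |b-1|\le d,\ \|w\|^2\le d\,M(h_0)\}.$$
These functions differ from $m$ by a small change of amplitude and by a term that is small compared with the estimation error.

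**Theorem 2:** *Assume A1 and normal errors with known variance. There are constants $c,C_0$ such that, whenever $I(m)\ge C_0/d$, every selector satisfies*
$$\sup_{m'\in U_d(m)}\mathrm{Reg}(\hat h,m')\ge c\,I(m).$$

Under the assumptions of both theorems, it follows that for every $m$ and $d$,
$$\mathrm{Reg}(\hat h_R,m)\le C\inf_{\hat h}\sup_{m'\in U_d(m)}\mathrm{Reg}(\hat h,m')+C/d .$$
So wherever the R criterion has a large regret, every other rule has a regret of at least that order nearby. This includes bootstrap and plug-in rules with any pilot.

## 5 Kernels with uniformly bounded regret

Put $q_1=Dq$ and $q_2=Dq_1+q_1$. The decisive condition is

**(C)** For some $a<1$, the function $t^aq_1(t)$ is nondecreasing on $(0,\infty)$.

Equivalently, $q_2\ge(1-a)q_1$.

**Theorem 3:** *Assume A1 and normal errors with known variance. The following are equivalent.*

1. *Some sequence of selectors has $\sup_{n,m}\mathrm{Reg}(\hat h,m)<\infty$.*
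2. *$\sup_{n,m}\mathrm{Reg}(\hat h_R,m)<\infty$.*
3. *$\sup_{n,m}I(m)<\infty$.*
4. *Condition (C) holds.*

*Under (C), the MASE has exactly one local minimum on $H_n$ for every $m$, and $I(m)\le4/(1-a)$. If $K$ is bounded, then (C) fails, and for all large $n$*
$$\inf_{\hat h}\sup_{\|m\|\le\sigma}E\{M(\hat h)-M(h_0)\}\ge c\,\sigma^2n^{-1/2}.\tag{4}$$

Under A2 the order in (4) is attained by $\hat h_R$, by theorem 1 and (3). Condition (C) implies A2(a), so under (C) theorem 1 also bounds the excess ASE by $C\sigma^2/n$ for all $m$.

An informal calculation explains the role of $K(0)$. If $\theta_k^2=\lambda$ for all $k$, the part of $nM(h)/\sigma^2$ that depends on $h$ is approximately
$$h^{-1}\big[R(K)-\lambda\{2K(0)-R(K)\}\big].$$
All bandwidths are therefore about equally good when $1/\lambda=2K(0)/R(K)-1$. This is the constant in the correction factor of Heiler and Feng (1997). A pole at the origin removes this balance.

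Kernels satisfying (C) are easy to construct. Let $\phi_0$ belong to a fit of odd degree $p$ with normal weights, fix $a\in(1/2,1)$, and average the fit over smaller bandwidths:
$$\tilde m_h=a\int_0^1w^{a-1}\hat m_{wh}\,dw .\tag{5}$$
Its transform satisfies
$$-t^aD\phi(t)=a\int_0^tw^a\{-\phi_0'(w)\}\,dw .$$
Hence $t^aq_1=2(1-\phi)(-t^aD\phi)$ is a product of nonnegative increasing functions, and (C) holds. A1 holds with $r=p+1$ and $\beta=a$. The order of the kernel is unchanged, and for $p=1$ the kernel is nonnegative.

A second example is $\phi(t)=1/(1+t^a)$ with $a>1/2$. This is ridge regression with design eigenvalues $k^{-a}$. Here $t^aq_1=2a(1-\phi)^3$, so (C) holds exactly when $a<1$.

**Table 1** Minimax order of $E\{M(\hat h)-M(h_0)\}$ over $\|m\|\le\sigma$ (normal errors, known variance)

| Kernel or filter in (1) | (C) | Order |
|---|---|---|
| Local linear, bisquare weights | no | $n^{-1/2}$ |
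| Any odd degree, normal weights | no | $n^{-1/2}$ |
| The same, averaged as in (5) | yes | $O(n^{-1})$ |
| $1/(1+t^a)$, $a>1$ | no | $n^{-1/2}$ |
| $1/(1+t^a)$, $1/2<a<1$ | yes | $O(n^{-1})$ |

## 6 Asymptotic properties of $\hat h_R$

Under (C) the classical limit theory holds without smoothness of $m$. We need one more regularity assumption.

**A3.** $\log q_1$ and $\log q_2$ are Lipschitz functions of $\log t$.

Both examples of (C) above satisfy A3. In each, $q_1\asymp\min(t^{2r},t^{-a})$, and $|Dq_1|+|D^2q_1|\le Cq_1$.

Let $\bar h_n\to0$, $n\underline h_n\to\infty$ and $\bar h_n\ge2\underline h_n$. Let $\mathcal M_n$ be the set of all $m$ with $\underline h_n\le h_0\le\bar h_n$. With $\gamma=\int_0^\infty q_1^2/R(K)$, and with $q_1,q_2$ evaluated at $h_0k$, put
$$\iota(m)=\frac{\sum\theta_k^2q_1}{\sum\theta_k^2q_2},\qquad \kappa(m)=\frac{\sum\theta_k^2q_1(2q_1+\gamma)}{\sum\theta_k^2q_2}.$$
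Both are bounded away from zero and infinity.

**Theorem 4:** *Assume A1, (C), A3 and normal errors with known variance. Along every sequence $m\in\mathcal M_n$,*
$$\Big\{\frac{R(K)}{2\iota(m)\kappa(m)h_0}\Big\}^{1/2}\ \frac{\hat h_R-h_0}{h_0}\ \xrightarrow{d}\ N(0,1),\qquad \mathrm{Reg}(\hat h_R,m)=\kappa(m)+o(1).$$
*Moreover,*
$$\lim_n\inf_{\hat h}\sup_{\mathcal M_n}\mathrm{Reg}(\hat h,m)=\lim_n\sup_{\mathcal M_n}\mathrm{Reg}(\hat h_R,m)=\sup_{t>0}\frac{q_1(t)\{2q_1(t)+\gamma\}}{q_2(t)}.\tag{6}$$

The relative error is of order $\sqrt{h_0}$, which is the familiar $n^{-1/10}$ when $h_0\asymp n^{-1/5}$. By (6), no selector improves on the worst case of the R criterion, even by a constant factor.

## 7 Conclusions

The sensitivity of the optimal bandwidth to the variance bounds the regret of the R criterion, and a large sensitivity forces a large regret on every selector nearby. Uniform regret of order $1/n$ is possible exactly under (C). It then requires neither aggregation nor a pilot estimate.

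The results have several limits.

- They concern the series form (1). Boundary-adapted local polynomial weights and non-uniform designs are not covered.
- The lower bounds are for the excess MASE under normal errors. The bound of theorem 1 need not be attained at $m$ itself.
- Regret is measured against the best bandwidth for the given kernel. Averaging as in (5) changes the first order constant of the MASE, and we do not claim that it reduces the total risk.
- For borderline filters such as $1/(1+t)$, theorem 3 shows that the regret is unbounded, but its order is left open.

## Appendix: Proofs of theorems 1–4

We use $N=1/h\in[1/c_0,c_0n]$ as the argument and measure $M,B,V$ in units of $\sigma^2/n$. Put $N_0=1/h_0$, $v=R(K)$, $J=1+I(m)$, and
$$e(N)=M(N)-M(N_0),\qquad \rho(N,N')=\frac{|N-N'|}{\sqrt{\max(N,N')}} .$$
The standardized coefficients of the data are $\theta_k+\xi_k$, where $\xi$ is an orthogonal transform of $\epsilon/\sigma$.

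By A1, $q\asymp\min(1,t^{2r})$. Riemann approximation and integration by parts give
$$V(N)/N\to v,\qquad V'(N)\to v,\qquad NV''(N)\to0\tag{7}$$
as $N\to\infty$ and $n/N\to\infty$. We fix $c_0<1$ so small that $V/N$ and $V'$ lie in $[v/2,2v]$ on the whole range. If (C) holds, we also require $|NV''|\le(1-a)V'/2$.

**Lemma 1:** *Under A1, $\rho(N,N_0)\le4J+C\sqrt{Je(N)}$.*

*Proof.* Suppose $\rho=\rho(N,N_0)>4J$. Put $\Delta=|N-N_0|$ and $L=\max(N,N_0)$. Choose $s$ with $1-s=(N-N_0)/(8JL)$, and let $N_s$ minimize $B+sV$.

Suppose that $N_s$ lay beyond the midpoint of $N_0$ and $N$, on the side of $N$. The numerator in (2) would then be at least $\Delta/(2L)$. The denominator would be at most
$$\frac{\Delta}{8JL}+\sqrt{2/L}<\Big(\frac18+\frac{\sqrt2}4\Big)\frac{\Delta}{JL}<\frac{\Delta}{2JL}.$$
This contradicts $I<J$. By optimality of $N_s$, therefore,
$$e(N)\ge M(N)-M(N_s)\ge(1-s)\{V(N)-V(N_s)\}\ge\frac{v\rho^2}{32J}.\qquad\diamond$$

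**Lemma 2:** *Assume A1 and A2. For $N_-\le N_+$ put $\rho=\rho(N_-,N_+)$ and $\alpha_k=\int_{k/N_+}^{k/N_-}|\phi'|$. Then*
$$\sum\alpha_k^2\le C\rho^2,\qquad \sum\theta_k^2\alpha_k^2\le C\{\rho^2+e(N_-)\}.$$

*Proof.* Put $\omega=1-N_-/N_+$, so that $\omega^2N_+=\rho^2$. By A1,
$$\alpha_k\le C\omega\,q(k/N_-)^{1/2}\min\{1,(N_+/k)^\beta\}.\tag{8}$$
Since $2\beta>1$, the first bound follows.

Under A2(a), $\alpha_k=\phi(k/N_+)-\phi(k/N_-)$, and (8) gives $\alpha_k^2\le C\omega\{q(k/N_-)-q(k/N_+)\}$. The second bound then follows from
$$B(N_-)-B(N_+)\le e(N_-)+V(N_+)-V(N_-).$$

Under A2(b) it suffices to prove
$$\sum_{k\le L}\theta_k^2q(k/N_-)\le C\{L+e(N_-)\}\quad\text{for all }L\ge N_- .\tag{9}$$
Indeed, (9) can be used in (8) with $L=2^jN_+$, and $\sum_j2^{j(1-2\beta)}<\infty$.

For every $N'\ge N_-$ we have
$$B(N_-)-B(N')\le e(N_-)+CN' .$$
For $N'\le c_0n$ this follows as above. For larger $N'$ it follows from $B(N_-)\le e(N_-)+An$. Take $N'=L'U$, where $L'\ge N_-$ and $U$ has density $\nu u^{-\nu-1}$ on $[1,\infty)$, with $1<\nu<2$. Taking expectations gives
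$$\sum\theta_k^2\{q(k/N_-)-\bar q(k/L')\}\le e(N_-)+CL',\tag{10}$$
where $\bar q(t)=Eq(t/U)\le Ct^{2r}$ and
$$1-\bar q(t)=\nu t^{-\nu}\int_0^t\phi(w)\{2-\phi(w)\}w^{\nu-1}dw .$$
As $\nu\downarrow1$, this integral converges uniformly in $t$ to the one in A2(b). So we can fix $\nu$ with $1-\bar q(t)\ge c\min(1,t^{-\nu})$.

We also have $q(\Lambda t)\ge c\min\{1,(\Lambda t)^{2r}\}$ and $|1-q(\Lambda t)|\le C(\Lambda t)^{-2}$. Choose first $t_1$ small and then $\Lambda_0$ large. Then, for $\Lambda\ge\Lambda_0$,
$$\bar q(t)\le q(\Lambda t)/2\quad(t\le t_1),\qquad \bar q(t)\le q(\Lambda t)\quad(t>t_1).$$
Now (10) with $L'=L\max(\Lambda_0,1/t_1)$ and $\Lambda=L'/N_-$ proves (9). $\diamond$

**Proof of theorem 1.** Up to a term free of $N$, the standardized criterion is
$$M(N)+Z(N)+2(\hat\sigma^2/\sigma^2-1)\sum\phi(k/N),$$
and the standardized ASE is $M+Z^*$. Here, with all functions evaluated at $k/N$,
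$$Z=\sum q\,(2\theta_k\xi_k+\xi_k^2-1),\qquad Z^*=\sum\{\phi^2(\xi_k^2-1)-2\phi(1-\phi)\theta_k\xi_k\}.$$

For $z\ge J$, let $[N_-,N_+]$ be the smallest interval containing $\{e\le z\}$. By lemma 1, $\rho(N_-,N_+)\le C\sqrt{Jz}$. Let $\alpha_k(N)$ be the total variation of $\phi(k/\cdot)$ on $[N_-,N]$, and put
$$F(N)=\sum(1+\theta_k^2)\alpha_k(N)^2 .$$
By lemma 2, $F(N_+)\le CJz$.

We use the moment inequalities of Whittle (1960). For independent centred variables with bounded twelfth moments, the $L^6$ norm of a linear form or of a centred quadratic form is at most a constant times the Euclidean norm of its coefficients. Hence, for $N\le N'$ in the interval,
$$\|Z(N')-Z(N)\|_{L^6}^2\le C\sum(1+\theta_k^2)\{\alpha_k(N')-\alpha_k(N)\}^2\le C\{F(N')-F(N)\}.$$
Divide the interval into $2^j$ pieces with equal increments of $F$. The largest increment of $Z$ has $L^6$ norm at most $C2^{j/6-j/2}\sqrt{Jz}$. Summation over $j$ shows that
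$$S_z=\sup_{e(N)\le z}|Z(N)-Z(N_0)|$$
satisfies $ES_z^6\le C(Jz)^3$.

Put $T=\sup_N\{|Z(N)-Z(N_0)|-e(N)/4\}$. Splitting at the levels $z=2^jJ$, and using $(S-y)_+^2\le S^6/y^4$, gives
$$ET^2\le ES_J^2+\sum_{j\ge1}E(S_{2^jJ}-2^jJ/8)_+^2\le CJ^2.\tag{11}$$
The same bound holds for the quantity $T^*$ defined from $Z^*$.

Put $\chi=\sqrt n\,|\hat\sigma^2/\sigma^2-1|$. By the Cauchy–Schwarz inequality and lemmas 2 and 1, the last term of the criterion changes between $N_0$ and $N$ by at most
$$C\chi\,\rho(N,N_0)\le e(N)/4+CJ(1+\chi^2).$$
Therefore $\hat N=1/\hat h_R$ satisfies
$$e(\hat N)\le2T+CJ(1+\chi^2).\tag{12}$$
Its standardized excess ASE is at most $\frac54e(\hat N)+2T^*$. Taking expectations completes the proof. $\diamond$

**Proof of theorem 2.** Write $I=I(m)$. By (2) there are $N_-<L$ that minimize $B+s_-V$ and $B+s_+V$ respectively, with one of $s_\pm$ equal to 1, such that
$$\frac{\Delta}{L\delta}\ge\frac I2,\qquad\text{where }\Delta=L-N_-,\quad \delta=|s_--s_+|+L^{-1/2}.$$
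In particular $L^{-1/2}\le\delta\le2/I$. The constant $C_0$ is chosen last, so $L$ may be assumed large.

*Step 1: a perturbation of the spectrum.* By A1, choose $t_0\le1$ such that, for $0<t\le4t_0$, we have $q_1(t)\ge ct^{2r}$ and $q(t')\ge q(t)$ for all $t'\ge t$. Put
$$\eta_k=L^{-1/2}\,1\{1\le k\le t_0L\},\qquad G(N)=\sum\eta_kq(k/N),\qquad W=V+G .$$
From $|q_1(t)|\le C\min(1,t^{-\beta})$ we get
$$|G'(N)|\le CN^{-1/2}\min\{1,(N/L)^{\beta-1/2}\}\le CL^{1/2-\beta}.$$
Thus $0<W'\le4v$ and $|G(N)-G(N')|\le C\rho(N,N')$.

By the choice of $t_0$, we have $-G'\ge cL^{-1/2}$ on $[L/4,L]$. Also, $G$ is nonincreasing to the right of $L/4$, and $G\ge G(L/4)$ to the left. Consequently
$$G(N')-G(N'')\ge c_1(\ell-N')/\sqrt L\quad\text{if }N'\le\ell\le N''\text{ and }L/2\le\ell\le L.\tag{13}$$

*Step 2: two nearly optimal bandwidths.* Put
$$s_1=\max(s_\pm)+C_1L^{-1/2},\qquad s_2=\min(s_\pm)-C_1L^{-1/2}.$$
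These lie in $[1/4,3]$ for large $L$. If $N\ge L-\Delta/2$, the optimality of $N_-$ gives
$$(B+s_1W)(N)-(B+s_1W)(N_-)\ge(N-N_-)L^{-1/2}(C_1v/2-C).$$
This is positive for large $C_1$. So all minimizers of $B+s_1W$ are below $L-\Delta/2$. Comparing $N<L$ with $L$ in the same way shows that all minimizers of $B+s_2W$ are at least $L$.

For $\ell\in[L-\Delta/2,L]$, let $s(\ell)$ be the largest $s\in[s_2,s_1]$ for which $B+sW$ has a minimizer $\ge\ell$. It exists by compactness, is smaller than $s_1$, and is nonincreasing in $\ell$. Letting $s\downarrow s(\ell)$ shows that $B+s(\ell)W$ also has a minimizer $\le\ell$.

Divide $[L-\Delta/2,L]$ into $j=\lceil C_2\delta\sqrt L\rceil$ equal pieces. One piece $[\ell,\ell']$ satisfies
$$s(\ell)-s(\ell')\le\frac{1+2C_1}{C_2\sqrt L}.$$
Put $s=s(\ell')$ and $\bar M=B/s+W$. Let $N'\le\ell$ minimize $B+s(\ell)W$, and let $N''\ge\ell'$ minimize $\bar M$. Comparing $N'$ with a minimizer of $\bar M$ that is at most $\ell'$ gives
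$$\bar M(N')-\min\bar M\le\frac{s(\ell)-s}{s}\{W(\ell')-W(N')\}\le\frac{c_1(\ell'-N')}{2\sqrt L},\tag{14}$$
once $C_2$ is large.

The squared coefficients $\theta_k^2/s$ and $\theta_k^2/s+2\eta_k$ give the MASE curves $\bar M-G$ and $\bar M+G$. Denote their excess functions by $e_0$ and $e_1$. Compare the first curve with its value at $N'$, and the second with its value at $N''$. By (13) and (14), for every $N$,
$$e_0(N)+e_1(N)\ge G(N')-G(N'')-\{\bar M(N')-\min\bar M\}\ge\frac{c_1\Delta}{4j\sqrt L}\ge cI.\tag{15}$$

*Step 3: the two cases cannot be distinguished reliably.* Put $\theta^0=\theta/\sqrt s$. Let $\theta^1$ have independent coordinates with $(\theta_k^1)^2=(\theta^0_k)^2+2\eta_k$. If $|\theta_k^0|>1$, give $\theta_k^1$ the sign of $\theta_k^0$. Otherwise choose its sign at random so that $E\theta_k^1=\theta_k^0$.

Write $w_k=\theta_k^1-\theta_k^0$. In the first case $|w_k|\le\eta_k$. In the second, $w_k$ is bounded, with mean zero and variance $2\eta_k$. Let $P_0$ be the law of the data under $\theta^0$, and let $P_1$ be the mixture over $\theta^1$. With an independent copy $w'$ of $w$,
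$$1+\chi^2(P_1,P_0)=\prod_kE\exp(w_kw_k')\le\exp\Big(C\sum\eta_k^2\Big)\le C .$$
By Tsybakov (2009, lemmas 2.6 and 2.7),
$$\int\min(dP_0,dP_1)\ge\frac1{2\{1+\chi^2(P_1,P_0)\}}\ge c_2 .$$

Since $E\sum w_k^2\le2\sqrt L$, the event $\sum w_k^2>4\sqrt L/c_2$ has probability at most $c_2/2$. Deleting it from the mixture leaves an overlap of at least $c_2/2$. By (15), any selector has regret at least $cI$ at $\theta^0$ or at one of the remaining values of $\theta^1$.

Finally, $|s^{-1/2}-1|\le C/I$ and $\sqrt L\le2L/I\le CM(N_0)/I$. So all these functions belong to $U_d(m)$ when $I\ge C_0/d$. $\diamond$

**Proof of theorem 3.** Clearly 2 implies 1, and 1 implies 3 by theorem 2.

*4 implies 2 and 3.* Under (C), $q_1>0$, so A2(a) holds. The function
$$-N^{1-a}B'(N)=N^{-a}\sum\theta_k^2q_1(k/N)$$
is nonincreasing. By the choice of $c_0$, the function $N^{(1-a)/2}V'(N)$ is nondecreasing. Hence $N^{(1-a)/2}(-B'/V')$ is nonincreasing. It follows that $B+sV$ decreases strictly up to its unique minimizer and increases strictly afterwards.

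Let $N_-<N_+$ be minimizers for $s_-$ and $s_+$. Then $-B'/V'\le s_-$ at $N_-$, and $-B'/V'\ge s_+$ at $N_+$. This also holds when they are endpoints of the range. Therefore $(N_+/N_-)^{(1-a)/2}\le s_-/s_+$. Since $|\log s|\le2|s-1|$ on $[1/2,2]$, we get $I\le4/(1-a)$. Theorem 1 now gives 2.

*3 implies 4.* Put $Q(u)=q(1/u)$ and $Q(0)=1$. For $\mu>0$, take a function with a single nonzero coefficient, $\theta_k^2=kv/\mu$. As $k\to\infty$ and $k/n\to0$, (7) gives
$$k^{-1}(B+sV)(ku)\to(v/\mu)\{Q(u)+s\mu u\},\tag{16}$$
uniformly for bounded $u$. The minimizing values of $u$ stay bounded because $V\ge vN/2$.

The minimizer $u(\mu)$ of $Q(u)+\mu u$ is nonincreasing in $\mu$ and is unique outside a countable set. It tends to $\infty$ as $\mu\to0$ and to $0$ as $\mu\to\infty$.

Suppose that $I\le\bar I$ always. Let $\mu<\mu'\le2\mu$ be points of uniqueness with $u(\mu)>0$. Then (2) and (16) give
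$$1-u(\mu')/u(\mu)\le\bar I(\mu'/\mu-1).$$
Iterating in small steps shows that $u$ is positive and that $\log u$ is $\bar I$-Lipschitz in $\log\mu$. By monotonicity there are then no exceptional points. Hence every $u>0$ is the minimizer for some $\mu$, necessarily for $\mu=-Q'(u)$.

The Lipschitz bound now says that $-Q'(u)u^{1/\bar I}$ is nonincreasing. Since $-Q'(1/t)=tq_1(t)$, this is (C) with $a=1-1/\bar I$.

*Bounded kernels.* We first show that $Q$ is not convex. If it were, it would be nonincreasing, with $1-Q(u)\ge cu$ near zero. Then $\phi\ge0$, and $\phi(t)\ge c/t$ for large $t$. But $\int_0^T(1-t/T)\phi(t)\,dt$ is a Fejér mean of $K$, and so it is bounded in $T$. This is a contradiction.

So $Q$ exceeds its greatest convex minorant by a fixed positive amount on some interval $[u_1,u_2]$, with $0<u_1<u_2$. Choose $\mu_1<\mu_2$ with unique minimizers $u(\mu_1)>u_2$ and $u(\mu_2)<u_1$.

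Let $k$ be sufficiently large and $k/n$ sufficiently small. By (16), the MASE has no minimizer in $[ku_1,ku_2]$ for any $\mu\in[\mu_1,\mu_2]$. Its minimizers for $\mu_1$ and $\mu_2$ lie on opposite sides of this interval. The sets of $\mu$ with a minimizer on a given side are closed and cover $[\mu_1,\mu_2]$. Hence some $\mu$ has minimizers on both sides.

For this function $I(m)\ge c\sqrt k$ and $\|m\|^2\le Ck\sigma^2/n$. Take $k=\lfloor c'n\rfloor$ with $c'$ small, and apply theorem 2 with a small fixed $d$. This proves (4), and hence also the failure of (C). $\diamond$

**Proof of theorem 4.** Let $u=\log N$ and $u_0=\log N_0$, and denote derivatives in $u$ by dots. Unless stated otherwise, $q_1$ and $q_2$ are evaluated at $k/N_0$. By (C) and A3, $q_2\asymp q_1$. The first order condition and (7) give
$$\sum\theta_k^2q_1=vN_0\{1+o(1)\}.$$
Put
$$P=\sum\theta_k^2q_2,\qquad \tau^2=\operatorname{var}\dot Z(u_0)=\sum(4\theta_k^2+2)q_1^2 .$$
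Both are of order $N_0$, and
$$P\sim vN_0/\iota(m),\qquad \tau^2/(2P)=\kappa(m)+o(1).$$
Since $\ddot M(u)=\sum\theta_k^2(q_2-q_1)(k/N)+\ddot V(u)$, it follows from A3 and (7) that $\ddot M(u)\sim P$ whenever $u-u_0\to0$.

*The R criterion.* By (11), (12) and lemma 1, $\hat u-u_0=O_p(N_0^{-1/2})$. In such a neighbourhood $E\ddot Z(u)^2=O(N_0)$, so $\dot Z$ varies there by $O_p(1)$. The equation $\dot M(\hat u)+\dot Z(\hat u)=0$ therefore gives
$$\hat u-u_0=-\dot Z(u_0)/P+o_p(N_0^{-1/2}).$$
The cumulant of order $j\ge3$ of $-\dot Z(u_0)$ is
$$2^{j-1}(j-1)!\sum q_1^j(1+j\theta_k^2)=O(N_0)=o(\tau^j).$$
So $\dot Z(u_0)/\tau$ is asymptotically standard normal, which proves the limit law.

It also follows that $e(\hat N)/\kappa(m)$ converges in law to $\chi_1^2$. By (11) and (12) it is bounded in $L^2$, so its mean tends to one. Finally, $\kappa(m)$ is a weighted mean of values of the ratio in (6). This gives the upper bound in (6).

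*Arbitrary selectors.* Fix $t>0$. Choose $N_0\sim3/(2\bar h_n)$ such that $k^*=tN_0$ is an integer. Let $\theta_{k^*}^2=N_0V'(N_0)/q_1(t)$ be the only nonzero squared coefficient. Then $N_0$ is optimal, and $\tau^2/(2P)$ tends to the ratio in (6) at $t$.

Put $\eta_k=(4\theta_k^2+2)q_1/\tau$. Fix $z_0>0$. For $z\in[0,z_0]$, consider the coefficients $\pm(\theta_k^2+z\eta_k)^{1/2}$ with independent symmetric signs. Their common MASE curve $M_z$ satisfies $\dot M_z(u_0)=-z\tau$, and $\ddot M_z\sim P$ near $u_0$. By theorem 3 it has only one local minimum. So these functions lie in $\mathcal M_n$ for large $n$, and
$$M_z(u_0+y\tau/P)-\min M_z=\frac{\tau^2}{2P}(y-z)^2+o(1),$$
uniformly for $z\in[0,z_0]$ and $y\in[-1,z_0+1]$. Any selector defines an estimator $\hat z=P(\hat u-u_0)/\tau$. Truncating $\hat z$ to $[-1,z_0+1]$ does not increase the regret.

The symmetric mixture of $N(\pm\sqrt\lambda,1)$ has score $\{y\tanh(\sqrt\lambda\,y)/\sqrt\lambda-1\}/2$ for $\lambda$. Its Fisher information tends to $1/2$ as $\lambda\to0$. It is also at most $1/(4\lambda)$, the information when the sign is known. Since $\max_{k\ne k^*}\eta_k\to0$ and $\theta_{k^*}^2\to\infty$, the information for $z$ is at most
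$$\{1+o(1)\}\sum\frac{\eta_k^2}{4\theta_k^2+2}=1+o(1).$$

The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error from below by the reciprocal of the sum of the mean information and the prior information. With a prior density proportional to $\sin^2(\pi z/z_0)$, it gives
$$\sup_zE(\hat z-z)^2\ge\{1+o(1)+4\pi^2/z_0^2\}^{-1}.$$
Let $n\to\infty$, then $z_0\to\infty$, and take the supremum over $t$. This proves the lower bound in (6). $\diamond$
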